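# Global Convergence of the Three-term Hestenes-Stiefel Method with a Monotone Line Search for Smooth Nonconvex Functions with Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-term Hestenes-Stiefel (THS) method of Zhang, Zhou and Li converges for convex functions under the strong Wolfe line search, but it can fail for nonconvex ones. We construct a monotone line search that removes the convexity assumption: if the initial level set is bounded and the Hessian is locally Lipschitz continuous, then $\liminf\|g_k\|=0$. Every stepsize is positive, satisfies the Armijo condition, and is found from finitely many function and gradient values on the current ray. The direction is neither truncated nor regularized. A restart is made only when the THS formula is undefined, and this can be avoided altogether unless the function is affine on some line segment. The proof shows that the third term of the method makes jamming unstable. No convergence rate is claimed.

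**Keywords.** The THS method, nonconvex optimization, monotone line search, global convergence.

**AMS subject classification.** 65K05, 90C26, 90C30.

## 1 Introduction

Let $f:R^n\to R$ be a smooth function with gradient $g$. We are concerned with the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

The three-term Hestenes-Stiefel (THS) method of Zhang, Zhou and Li [8] searches along $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{d_k^Ty_k}\,d_k-\frac{g_{k+1}^Td_k}{d_k^Ty_k}\,y_k, \tag{1.2}$$

where $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The third term gives $g_k^Td_k=-\|g_k\|^2$ for all stepsizes.

Convergence of (1.2) was proved in [8] for strongly convex functions. Zhang and Zhou [9] extended it to convex $C^2$ functions with a bounded level set, using the strong Wolfe line search. For nonconvex functions, the results of [8] concern two different methods. One replaces $y_k$ by a regularized vector, and the other restarts whenever the curvature along the step is small. Other methods of Hestenes-Stiefel (HS) type are usually globalized by truncating the coefficient of $d_k$ [3, 5].

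The Wolfe conditions alone do not suffice. With exact steps, (1.2) coincides with the HS and Polak-Ribière-Polyak (PRP) methods, which can cycle away from stationary points, as Powell [7] showed; see also Dai [1]. Diao [2] recently obtained failure for every pair of Wolfe constants, on a smooth function with unbounded level sets.

For the PRP method, Grippo and Lucidi [4] showed that one can keep the direction and change only the line search. A non-descent line search with the same purpose is given in [10]. These results use the fact that the PRP coefficient vanishes as the stepsize tends to zero. This argument is not available for (1.2), which is homogeneous of degree zero in $y_k$. Shortening the step does not bring $d_{k+1}$ close to $-g_{k+1}$.

In this paper we show that a monotone line search can nevertheless globalize (1.2), for every function with a locally Lipschitz Hessian and a bounded level set. To our knowledge, no such result was known. The main observation concerns directions that are almost orthogonal to the gradient. Under very short steps, the suitably signed slopes $r_k$ of $f$ along such directions approximately satisfy

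$$r_{k+1}=2\rho\,r_{k-1}-r_k,\qquad \rho\ge1. \tag{1.3}$$

One characteristic root is at most $-2$ and the other is at least $1$. Hence the slopes grow, apart from one neutral mode and some degenerate situations in which (1.3) is not valid. Our line search looks along the ray for a point from which growth can be started. If there is no such point, the slope along the ray must nearly solve a certain differential equation. Integrating this equation produces a step that almost preserves both the direction and the slope. Such steps cannot continue indefinitely in a bounded set.

Section 2 describes the line search, and Section 3 proves global convergence.

## 2 The line search

We use the following assumption throughout. Part (ii) holds for every $f\in C^3$.

**Assumption 2.1**

(i) The set $\Omega_0=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(ii) $f\in C^2$ and $\nabla^2f$ is locally Lipschitz continuous.

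Define the unit direction, the *slope* and the *cosine* at $x_k$ by

$$e_k=\frac{d_k}{\|d_k\|},\qquad u_k=-g_k^Te_k=\frac{\|g_k\|^2}{\|d_k\|},\qquad c_k=\frac{u_k}{\|g_k\|}\in(0,1].$$

We write the iteration as $x_{k+1}=x_k+t_ke_k$ with $t_k>0$. Fix $0<\delta<\sigma<\frac12$. Every accepted step will satisfy the Armijo condition

$$f(x_k+te_k)\le f(x_k)-\delta tu_k. \tag{2.1}$$

A *Wolfe step* satisfies (2.1) and $|g(x_k+te_k)^Te_k|\le\sigma u_k$. Such a step can be found with finitely many evaluations [6].

The *trial steps* at $x_k$ are any numbers $t^1<t^2<\cdots$ such that, with $t^0=0$,

$$\tfrac12c_k^2\le t^i-t^{i-1}\le c_k^2. \tag{2.2}$$

We call $t^1$ the *short step*. Along the current ray we put

$$w(t)=g(x_k+te_k),\qquad y=w-g_k,\qquad p=e_k^Tw,\qquad q=e_k^Ty=p+u_k,\qquad a=w^Ty.$$

At a trial step $t^i$ we also use the following quantities, where they are defined:

$$z=\frac{w(t^i)-w(t^{i-1})}{t^i-t^{i-1}},\qquad \lambda=w^Tz,\qquad z^\perp=z-\frac{\lambda w}{\|w\|^2},\qquad \xi=\frac a{\|w\|^2},$$

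$$\Delta=e_k^Tz-\frac{3q\lambda+2p\,z^Ty}{a}. \tag{2.3}$$

As we shall see, $\Delta$ measures how far the next direction would be from the neutral mode of (1.3).

The iterations are grouped into cycles. Fix $\tau\in(0,\frac13)$. The direction is updated by (1.2) after every step, and the method stops if it reaches a stationary point.

**Algorithm 2.1** (one cycle, starting at $x_k$, with $c=c_k$ and $u=u_k$)

*Step 1.* If $c\ge\tau$, take a Wolfe step and end the cycle.

*Step 2.* Put $\eta=1/\ln(1/c)$. Let $T$ be the first trial step at which $|q|\ge u/2$ or (2.1) fails. Find the first test below that is passed by some trial step $t\le T$, and take such a step.

- (A) $\|w\|\le\frac12\min_{j\le k}\|g_j\|$.
- (B) $|a|\ge\eta$ and $|\Delta|\ge\eta u$.
- (C) $|a|\ge\eta$, $\|z^\perp\|\ge\eta$ and $|\lambda|\ge\eta^6$.
- (D) $|a|\ge2\eta$, $\|z^\perp\|\ge2\eta$, $|q|\ge\eta u$ and $t\le T-\eta^2$.
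- (E) $|a|\ge\eta$, $|\xi|\le\frac18$ and $q/\xi\ge(1-4|\xi|)u$.
- (F) $t=T$.

The test used is the *type* of the cycle. Cycles of types A, E and F end here.

*Step 3.* In a cycle of type D, make one more iteration, using the first trial step on the new ray that is at least $\eta^3$.

*Step 4.* In a cycle of type B, C or D, let $c'$ be the cosine at the present iterate. Take short steps until the slope is at least $U=u/\sqrt\eta$, or until $\lceil1/c'\rceil$ short steps have been made. Then end the cycle.

*Safeguard.* If a step prescribed above violates (2.1), take a Wolfe step instead and end the cycle.

Since $\Omega_0$ is bounded, $T$ is finite. Thus every cycle uses finitely many evaluations. No constant depending on $f$ is needed.

Formula (1.2) is undefined when the accepted step has $q=0$. In that event only, we set

$$d_{k+1}=-g_{k+1}. \tag{2.4}$$

Wolfe steps have $q>0$. Moreover, (2.2) leaves an interval of choices for each trial step, and $q$ vanishes on an interval only if $f$ is affine on the corresponding segment. So if $f$ is not affine on any segment, all trial steps can be chosen with $q\ne0$, and (2.4) is never used. The analysis below holds for every choice of trial steps.

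## 3 Convergence properties

We argue by contradiction. In all lemmas of this section, Assumption 2.1 holds and Algorithm 2.1 generates an infinite sequence such that, for some $\epsilon>0$,

$$\|g_k\|\ge2\epsilon\quad\text{for all }k. \tag{3.1}$$

Let $D$ be the diameter of $\Omega_0$. On a closed ball containing all points within distance $1$ of $\Omega_0$, both $g$ and $\nabla^2f$ are bounded and Lipschitz continuous. In particular, $u_k$ and $c_k$ are of the same order.

Constants in $O(\cdot)$, and positive constants denoted by $\kappa$, do not depend on the iteration. A statement holds for *late* cycles or iterations if it has only finitely many exceptions. Within a cycle, $c,u,\eta,U$ keep the values given in Algorithm 2.1.

**Lemma 3.1.** *We have $c_k\to0$ and $u_k\to0$. In late cycles, Step 1, test (A) and (2.4) are not used, and the steps prescribed in Steps 2 and 4 satisfy (2.1). Moreover, in Step 2,*

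$$|q|\le\frac u2+O(u^2)\ \text{ on }[0,T],\qquad |q(T)|\ge\frac u2, \tag{3.2}$$

*and $\|w\|\ge\epsilon$ at all trial steps up to $T$.*

*Proof.* A Wolfe step has $q\ge(1-\sigma)u_k$, so $t_k\ge\kappa u_k$. Every other step has $t_k\ge c_k^2/2$. By (2.1) and (3.1), each iteration decreases $f$ by at least $\kappa c_k^3$. Hence $c_k\to0$ and $u_k\to0$. This eventually excludes Step 1, and also (2.4), which gives $c_{k+1}=1$.

In Step 2, every point of $[0,T]$ is within $c^2$ of a point where $|q|<u/2$. This gives the first part of (3.2). In late cycles it follows that $p=q-u\le-\delta u$ on $[0,T]$. Thus (2.1) holds on the whole interval, and the definition of $T$ gives $|q(T)|\ge u/2$. Along a short step, $p=-u_k+O(u_k^2)$, so late short steps also satisfy (2.1).

Each accepted step of type A at least halves $\min_{j\le k}\|g_j\|$. By (3.1) there are only finitely many such steps. Failure of (A) implies $\|w\|\ge\epsilon$. □

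We write $\tilde O(X)$ for a quantity that is $O(\eta^{-j}X)$ with some fixed exponent $j$. Since $\eta=1/\ln(1/c)\to0$, we have

$$\tilde O(u)=o(\sqrt u),\qquad \sqrt U=o(\eta^j)\quad\text{for every fixed }j. \tag{3.3}$$

The next lemma describes one iteration. It is convenient to allow either orientation of the search line.

**Lemma 3.2.** *Consider a late iteration. Let $e=\pm e_k$, $p=e^Tg_{k+1}$, $q=e^Ty_k$, $a=g_{k+1}^Ty_k$ and $A=\nabla^2f(x_{k+1})$. Then*

$$u_{k+1}\ge\frac{\kappa|q|}{|a|+|q|+|p|\,\|y_k\|}. \tag{3.4}$$

*Suppose also that $a\ne0$ and that $v=(qg_{k+1}+py_k)/a$ satisfies $\|v\|\le\frac12$. Put $\hat e=(e-v)/\|e-v\|$. Then $e_{k+1}=\operatorname{sign}(aq)\,\hat e$, $\|\hat e-e\|\le2\|v\|$, and*

$$g_{k+1}^T\hat e=-\frac{q\|g_{k+1}\|^2}{a}\big(1+O(\|v\|)\big), \tag{3.5}$$

$$\hat e^TA\hat e=e^TAe-2v^TAe+O\big(\|v\|^2+\|v\|\,|e^TAe|\big). \tag{3.6}$$

*Proof.* Formula (1.2) is unchanged when $d_k$ is replaced by a nonzero multiple. Hence

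$$q\,d_{k+1}=ae-qg_{k+1}-py_k.$$

Together with $u_{k+1}=\|g_{k+1}\|^2/\|d_{k+1}\|$, this proves (3.4). If $a\ne0$, the right side equals $a(e-v)$, and $g_{k+1}^T(e-v)=-q\|g_{k+1}\|^2/a$. The remaining statements follow from $\big|\,\|e-v\|-1\big|\le\|v\|$. □

For an iterate $x_k$ and $e=\pm e_k$, define the *local data*

$$r=g_k^Te,\qquad b=\nabla^2f(x_k)e,\qquad m=e^Tb,\qquad \nu=g_k^Tb,\qquad b^\perp=b-\frac{\nu g_k}{\|g_k\|^2}.$$

Thus $|r|=u_k$. A short step has the form $x_{k+1}=x_k+te$ with $|t|=O(r^2)$. In the notation of Lemma 3.2, it satisfies

$$\frac{y_k}t=b+O(r^2),\qquad \frac qt=m+O(r^2),\qquad \frac at=\nu+O(r^2),\qquad p=r+O(r^2). \tag{3.7}$$

Substituting in (3.4), we obtain

$$|m|=O\big(u_{k+1}(|\nu|+|m|+|r|)+r^2\big). \tag{3.8}$$

We can now prove the instability described in the introduction.

**Lemma 3.3.** *Suppose that Step 4 of a late cycle starts at an iterate with gradient $\bar g$ whose local data satisfy one of the following conditions:*

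(i) $|m|\ge u/\eta$;

(ii) $\big|m+\nu r/\|\bar g\|^2\big|\ge\eta u/2$;

(iii) $|\nu|\ge\eta^6/2$ *and* $\|b^\perp\|\ge\eta/2$.

*Then the cycle ends with slope at least $U$.*

*Proof.* Suppose not. Then $N=\lceil1/c'\rceil$ short steps are taken, and all slopes, including the last, are below $U$. Let $r_l,m_l$ be the local data after $l$ short steps, with orientations specified below. Let $\bar x,\bar e,\bar b,\bar\nu$ denote the initial values of $x,e,b,\nu$.

By (3.8),

$$m_l=O(U)\quad(0\le l<N),\qquad m_0=O(U|\bar\nu|+U^2).$$

The first estimate excludes (i), because $U=o(u/\eta)$. If $|\bar\nu|<\eta^6/2$, then (iii) fails, and both $m_0$ and $\bar\nu r_0$ are $o(\eta u)$, so (ii) fails too. Therefore $|\bar\nu|\ge\eta^6/2$. Put

$$\rho=\frac{\|\bar g\|^2\|\bar b\|^2}{\bar\nu^2},\qquad s_l=-\frac{m_l\|\bar g\|^2}{\bar\nu},\qquad S_l=|r_l|+|s_l|.$$

Then $1\le\rho=\tilde O(1)$, and $S_l=\tilde O(u)$ for $l<N$.

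*The recurrence.* Suppose that after $l<N$ short steps the point $x$ and the oriented unit vector $e$ satisfy

$$\|x-\bar x\|+\|e-\bar e\|\le\sqrt u. \tag{3.9}$$

Then the current $g,b,\nu$ differ from $\bar g,\bar b,\bar\nu$ by $O(\sqrt u)$. By (3.7), the vector $v$ of Lemma 3.2 is well defined and

$$v=\frac{m_l\bar g+r_l\bar b}{\bar\nu}+\tilde O(\sqrt u\,S_l)=\tilde O(S_l).$$

Orient the next line by $\hat e$. The step changes $x$ and $e$ by $\tilde O(S_l)$. By (3.6),

$$m_{l+1}=-m_l-\frac{2r_l\|\bar b\|^2}{\bar\nu}+\tilde O(\sqrt u\,S_l).$$

Together with (3.5), this gives

$$r_{l+1}=s_l+\tilde O(\sqrt u\,S_l),\qquad s_{l+1}=2\rho r_l-s_l+\tilde O(\sqrt u\,S_l). \tag{3.10}$$

Let $\mu\ge1$ solve $\mu(\mu+1)=2\rho$. Put $X_l=s_l+(\mu+1)r_l$ and $Y_l=s_l-\mu r_l$. Then (3.10) becomes

$$X_{l+1}=\mu X_l+\tilde O(\sqrt u\,S_l),\qquad Y_{l+1}=-(\mu+1)Y_l+\tilde O(\sqrt u\,S_l). \tag{3.11}$$

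*A growing quantity.* If $\mu\ge1+\eta^3$, put $Z_l=\max\{|X_l|,|Y_l|\}$. Then $S_l\le2Z_l$.

If $\mu<1+\eta^3$, then $\rho-1=O(\eta^3)$. Condition (iii) would give

$$\rho-1=\frac{\|\bar g\|^2\|\bar b^\perp\|^2}{\bar\nu^2}\ge\kappa\eta^2,$$

so (ii) must hold. It follows that $|s_0-r_0|\ge\kappa\eta u$, and hence

$$|Y_0|\ge\kappa\eta u-\eta^3U\ge\eta^2u.$$

In this case put $Z_l=|Y_l|$.

In both cases $Z_l=\tilde O(S_l)$, and $S_l=\tilde O(Z_l)$ whenever $l<N$ and $Z_l\ge Z_0$. If (3.9) also holds, then (3.11) and (3.3) yield

$$Z_{l+1}\ge(1+\eta^3/2)Z_l. \tag{3.12}$$

We claim that (3.9) and (3.12) hold for all $l<N$. They hold for $l=0$. If they hold up to $l$, geometric summation gives

$$\sum_{i\le l}S_i=\tilde O(Z_l)=\tilde O(u),$$

with constants independent of $l$. The total change of $x$ and $e$ after $l+1$ steps is therefore $\tilde O(u)=o(\sqrt u)$. This gives (3.9) at the next index, and hence (3.12) if $l+1<N$. The claim follows.

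Finally, $|r_0|=\tilde O(Z_0)$, $N\ge2\epsilon/|r_0|$ and $0<|r_0|<U$. By (3.3) and (3.12), in late cycles

$$Z_{N-1}\ge(1+\eta^3/2)^{N-1}Z_0\ge|r_0|^{3/2}\exp\big(|r_0|^{-1/2}\big)\ge1.$$

This contradicts $Z_{N-1}=\tilde O(u)$. □

**Lemma 3.4.** *Every late cycle of type B, C or D ends with slope at least $u/\sqrt\eta$.*

*Proof.* Let $e=e_k$, and let $t$ be the step accepted in Step 2. By (3.2), $|p|,|q|\le2u$. Since $|a|\ge\eta$, Lemma 3.2 applies with $v=O(u/\eta)$. Also $Ae=z+O(u^2)$, where $A=\nabla^2f(x_{k+1})$. Hence the local data at $x_{k+1}$, oriented by $\hat e$, satisfy

$$b=z+\tilde O(u),\qquad \nu=\lambda+\tilde O(u). \tag{3.13}$$

For each type we verify one of the conditions of Lemma 3.3.

*Type B.* If $|e^TAe|\ge u/\eta^2$, then (3.6) gives (i). Otherwise (3.5), (3.6) and (3.13) give

$$m+\frac{\nu r}{\|g_{k+1}\|^2}=e^Tz-\frac{2(q\lambda+p\,z^Ty)}a-\frac{q\lambda}a+\tilde O(u^2)=\Delta+\tilde O(u^2).$$

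Thus (ii) holds.

*Type C.* Condition (iii) follows from (3.13).

*Type D.* Since $|a|=O(t)$, we have $\kappa\eta\le t\le T-\eta^2$. Every trial step within $\eta^2$ of $t$ has $|a|\ge\eta$ and $\|z^\perp\|\ge\eta$. Tests (B) and (C) fail there, so $|\Delta|<\eta u$ and $|\lambda|<\eta^6$. By (2.3), these trial steps also satisfy $e^Tz=O(u/\eta)$.

By (3.5), the new slope $u'=u_{k+1}$ satisfies

$$\kappa\eta u\le u'=O(u/\eta).$$

The step $h$ prescribed in Step 3 therefore lies in $[\eta^3,2\eta^3]$. The new direction $e'=e_{k+1}$ is within $O(u/\eta)$ of $e$ or $-e$. Every point of the new segment is within $O(u/\eta)$ of one of the trial points just considered. Thus, along this segment,

$$e'^T\nabla^2f\,e'=O(u/\eta),\qquad g^T\nabla^2f\,e'=O(\eta^6),\qquad \nabla^2f\,e'=b'+O(\eta^3), \tag{3.14}$$

where $b'=\nabla^2f(x_{k+1})e'$ and $\|b'\|\ge\eta$.

The directional derivative changes along the segment by $O(\eta^2u)=o(u')$. So the step satisfies (2.1) and is accepted. Mark its quantities in Lemma 3.2 by primes. Then

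$$q'=O(\eta^2u),\qquad p'=-(1+o(1))u',\qquad y_{k+1}=h\big(b'+O(\eta^3)\big).$$

By (3.14), $\|g_{k+2}\|^2-\|g_{k+1}\|^2=O(h\eta^6)$, whereas $h^2\|b'\|^2\ge h\eta^5$. Therefore

$$a'=\tfrac12\big(\|y_{k+1}\|^2+\|g_{k+2}\|^2-\|g_{k+1}\|^2\big)=\big(\tfrac12+o(1)\big)h^2\|b'\|^2\ge\kappa\eta^8.$$

It follows that $v'=\tilde O(u)$ and

$$v'^T\nabla^2f(x_{k+2})e'=O(u)-(2+o(1))\frac{u'}h.$$

By (3.6), the local data at $x_{k+2}$ satisfy

$$m=(4+o(1))\frac{u'}h+O(u/\eta)\ge\kappa u/\eta^2.$$

Thus (i) holds. □

The following lemma deals with rays on which all the tests (A)–(E) fail.

**Lemma 3.5.** *If there are infinitely many cycles of type F, then $u_{k+1}/u_k\to\infty$ along them.*

*Proof.* By (3.2) and (3.4), $u_{k+1}/u\ge\kappa/(|a(T)|+u)$. It is therefore enough to prove that $a(T)\to0$.

Suppose that $|a(T)|$ is bounded away from zero along a subsequence of these cycles. Since $T\le D$, we may assume that $x_k\to x^*$, $e_k\to e^*$ and $T\to T^*$. Define

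$$W(t)=g(x^*+te^*),\qquad V(t)=W(t)-W(0),\qquad \alpha(t)=W(t)^TV(t).$$

In this proof, primes denote derivatives with respect to $t$. The quantities $w,y,a,z$ converge uniformly to $W,V,\alpha,W'$, the last at trial steps. We have $\|W\|\ge\epsilon$ on $[0,T^*]$, $\alpha(0)=0$ and $\alpha(T^*)\ne0$. Let $t_*$ be the last zero of $\alpha$ in $[0,T^*]$, and put $I=(t_*,T^*)$.

*The limiting equation.* Put $Q_k(t)=q(t)/u$. These functions are uniformly bounded by (3.2). If $t^i$ is the first trial step with $t^i\ge t$, then

$$Q_k(t)=Q_k(t^i)+O(u),\qquad Q_k'(t)=\frac{e_k^Tz(t^i)}u+O(u).$$

Near any compact subinterval of $I$ we eventually have $|a|\ge2\eta$. Failure of (B) and (2.3) then give

$$Q_k'=\frac{3Q_kW^TW'+2(Q_k-1)V^TW'}{\alpha}+o(1)$$

uniformly on that subinterval. By the Arzelà-Ascoli theorem, a further subsequence converges locally uniformly on $I$ to a $C^1$ function $Q$ satisfying

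$$\alpha Q'=3Q\,W^TW'+2(Q-1)V^TW'. \tag{3.15}$$

*Reduction to one variable.* Put $\zeta=\alpha/\|W\|^2=1-W^TW(0)/\|W\|^2$. We claim that

$$\zeta(1-\zeta)Q'=\big((3+2\zeta)Q-2\zeta\big)\zeta'\quad\text{on }I. \tag{3.16}$$

Let $J\subset I$ be the open set on which $W'$ is not a multiple of $W$. Failure of (C) gives $W^TW'=0$ on $J$, and failure of (D) gives $Q=0$ on $J$. Thus $Q'=0$ on $J$, and (3.15) gives $V^TW'=0$. Consequently $\|W\|$ and $\alpha$ have zero derivative on $J$. Hence $\zeta'=0$ there, and (3.16) holds.

At a point of $I\setminus J$, write $W'=\omega W$ with a scalar $\omega$. Then $\zeta'=(1-\zeta)\omega$, and (3.15) becomes

$$\zeta Q'=\big(3Q+2(Q-1)\zeta\big)\omega.$$

Multiplication by $1-\zeta$ again gives (3.16).

*Integration.* Since $\zeta\ne0$ on $I$, (3.16) implies

$$\left(\frac{(1-\zeta)^5Q}{\zeta^3}\right)'=-\frac{2(1-\zeta)^4}{\zeta^3}\,\zeta'.$$

Hence, for some constant $C$,

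$$\frac{(1-\zeta)^5Q}{\zeta^3}=\frac1{\zeta^2}-\frac8\zeta-12\ln|\zeta|+8\zeta-\zeta^2+C.$$

As $t\downarrow t_*$ we have $\zeta\to0$, and so

$$\frac Q\zeta=1-3\zeta+o(\zeta).$$

There is therefore a point of $I$ at which $0<|\zeta|<\frac18$ and $Q/\zeta>1-4|\zeta|$. In late cycles of the subsequence, the trial step nearest to this point passes test (E). This is impossible in a cycle of type F. □

It remains to treat type E. The idea that slowly turning directions cannot travel far in a bounded set is taken from Gilbert and Nocedal [3].

**Lemma 3.6.** *There is a constant $\gamma>0$ such that $u_{j+1}\ge\gamma u_i$ whenever $i$ is sufficiently large and the iterations $i,i+1,\dots,j$ are all cycles of type E.*

*Proof.* In a cycle of type E, $q/\xi\ge u/2>0$, so $aq>0$. Also $\eta\le|a|=O(t_k)$ and $|\xi|=O(t_k)$. Lemma 3.2, applied with $e=e_k$, gives $e_{k+1}=\hat e$ and

$$\|v\|=O(u/\eta)=O(u/\eta^2)\,t_k=o(t_k).$$

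We use (3.5) and the inequality $1-4|\xi|\ge\exp(-8|\xi|)$ for $|\xi|\le\frac18$. It follows that there is a constant $\Lambda$ such that every late cycle of type E satisfies

$$\|e_{k+1}-e_k\|\le\frac{t_k}{2D},\qquad u_{k+1}\ge u_k\exp(-\Lambda t_k).$$

Summation by parts gives

$$\sum_{k=i}^jt_k=e_j^T(x_{j+1}-x_i)+\sum_{k=i+1}^j(e_{k-1}-e_k)^T(x_k-x_i)\le D+\frac12\sum_{k=i}^jt_k.$$

Thus $\sum_{k=i}^jt_k\le2D$, and we may take $\gamma=\exp(-2\Lambda D)$. □

We now drop the hypothesis (3.1) and state the main result.

**Theorem 3.1.** *Let Assumption 2.1 hold. Let $\{x_k\}$ be generated by the THS method (1.2) with Algorithm 2.1, using (2.4) only where (1.2) is undefined. Then every step satisfies the Armijo condition (2.1), and either the method stops at a stationary point or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*If $f$ is not affine on any line segment, the trial steps can be chosen so that every direction after $d_0$ is given by (1.2).*

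*Proof.* The safeguard ensures (2.1), and the last statement was shown in Section 2. Suppose that the convergence statement is false. Then (3.1) holds for some $\epsilon>0$, and Lemma 3.1 gives $u_k\to0$.

Each cycle is finite, so there are infinitely many cycles. Late cycles are of types B–F. They cannot all be of type E from some point on, since Lemma 3.6 would then bound $u_k$ away from zero.

Let $k_1<k_2<\cdots$ be the starting indices of the cycles of types B, C, D and F. By Lemmas 3.4 and 3.5, every sufficiently late cycle of these types multiplies the slope by at least $2/\gamma$. By Lemma 3.6, the cycles of type E between two of them together multiply the slope by at least $\gamma$. Hence

$$u_{k_{l+1}}\ge2u_{k_l}>0$$

for all large $l$. This contradicts $u_k\to0$. □

**Remark 3.1.** Suppose that $f$ is strongly convex with modulus $\mu_0$ and that $g$ has Lipschitz constant $L$. Then $c_k\ge\mu_0/(\mu_0+2L)$ by [9, (2.14)]. If $\tau$ does not exceed this number, Algorithm 2.1 takes only Wolfe steps, and the R-linear rate of [9] is retained.

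**Remark 3.2.** The third term of (1.2) is essential to the proof. For the two-term HS method, the linear part of (3.10) becomes $(r,s)\mapsto(r+s,-s)$. Its eigenvalues are $\pm1$, so it produces no exponential growth. Theorem 3.1 makes no claim about that method.

**Remark 3.3.** Algorithm 2.1 is intended to settle the convergence question and has not been designed for efficiency. Step 2 may require $O(c_k^{-2})$ evaluations, and the accepted steps need not satisfy the Wolfe curvature condition or even $d_k^Ty_k>0$. The compactness argument in Lemma 3.5 gives no rate. We do not know whether a monotone line search can globalize (1.2) when only the gradient is Lipschitz continuous.
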